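# The Asymptotically Optimal Stability Margin of Evenly Spaced Identical Agents in Beacon-referenced Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beacon-referenced cyclic pursuit can hold a collective of autonomous agents on a circle about a fixed point. We ask how quickly small perturbations of such a formation can be made to decay. For $n$ identical unit-speed agents and each evenly spaced circling equilibrium, we determine the best local exponential rate over all control parameters, up to a factor that tends to one uniformly as $n\to\infty$. Per radian of orbital motion, the best rate is asymptotic to $\pi/n$ when each agent pursues the next one on the circle. The best rate over all evenly spaced equilibria is asymptotic to $\sqrt{\pi/(2n)}$. It requires a pursuit polygon that winds about $\sqrt{n/(2\pi)}$ times around the beacon, and it is attained with bounded gains. If the agents may use different parameters, a rate independent of $n$ is possible.

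## 1. Introduction

Cyclic pursuit produces organized motion from very little information, since each agent watches only one other agent. Marshall, Broucke and Francis (2004) showed that unicycles in cyclic pursuit have generalized regular polygons as equilibria, and studied their local stability. Galloway, Justh and Krishnaprasad (2013) analyzed cycles of agents using the constant bearing (CB) law of Wei, Justh and Krishnaprasad (2009).

Galloway and Dey (2015) added a stationary beacon to the CB law, which fixes the center of the circling motion and ties its radius to the parameters. They gave stability criteria for two agents. For $n$ identical agents, Galloway and Dey (2016, 2017) reduced the linearization at an evenly spaced equilibrium to a family of cubic polynomials, and derived necessary conditions for stability as a guide to parameter selection. A three-dimensional version appears in Galloway and Dey (2019). This leaves open how much the best parameter selection can achieve.

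The dependence of a stability margin on group size has been studied for linear vehicle formations. For a symmetric bidirectional platoon with fixed gains the margin decays like $n^{-2}$, and mistuning or asymmetry improves it (Barooah, Mehta and Hespanha, 2009; Hao and Barooah, 2012). Directed rings with fixed gains can lose stability altogether as they grow (Tegling, Bamieh and Sandberg, 2023). In our problem every parameter may depend on $n$, the gains are unrestricted, and the geometry of the formation enters the coupling between agents. We know of no earlier bound on the optimized margin of beacon-referenced pursuit.

Our main result concerns identical unit-speed agents on an evenly spaced circle, with each agent pursuing a neighbor at angle $2\pi m/n$ ahead of it. The best local decay rate per radian of orbit is

$$
(1+o(1))\min\Big\{y,\ \frac{\pi}{2ny}\Big\},\qquad\text{where } y>0,\quad \frac1y-y=\cot\frac{m\pi}{n},
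$$

uniformly in $1\le m\le n-1$. For $m=o(n)$ this is asymptotic to $\min\{\pi m/n,\ 1/(2m)\}$. When $m$ is coprime to $n$, the agents occupy the same regular $n$-gon whatever the value of $m$. Changing who pursues whom therefore improves the attainable rate of one physical formation by a factor of order $\sqrt n$. For a different pursuit law at a particular gain, by contrast, Yao, Yao and Hu (2027) prove that all formations winding more than once are unstable.

Section 2 states the model and Section 3 defines the margin. Section 4 proves that no parameters beat the formula above, and Section 5 constructs parameters that attain it. Section 6 examines the assumptions on the parameters.

## 2. Problem Formulation

### 2.1 Agents and steering law

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. Agent $i$ has position $r_i$ and heading $\vartheta_i$, with indices taken modulo $n$. Let

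$$
\beta_i=\arg(r_{i+1}-r_i),\qquad \kappa_i=\beta_i-\vartheta_i,\qquad \kappa_{ib}=\arg(-r_i)-\vartheta_i .
$$

We assume throughout:

**(A1)** All agents have unit speed.

The beacon-referenced CB law of Galloway and Dey then reads

$$
\begin{aligned}
\dot r_i&=e^{j\vartheta_i},\\
\dot\vartheta_i&=\lambda\mu_i^b\sin(\kappa_{ib}-\alpha_{ib})+\ell\mu_i\sin(\kappa_i-\alpha_i)+\ell\dot\beta_i ,
\end{aligned}\tag{1}
$$

where $\lambda\in(0,1)$, $\ell=1-\lambda$, and the gains $\mu_i,\mu_i^b$ are positive. Except in Proposition 6.2, we also assume:

**(A2)** The agents are identical: $\mu_i=\mu$, $\mu_i^b=\mu^b$, $\alpha_i=\alpha$ and $\alpha_{ib}=\alpha_0$.

The stability analysis of Galloway and Dey (2017) makes one more assumption, which we impose only where stated:

**(A3)** The two gains agree: $\mu=\mu^b$.

### 2.2 Evenly spaced circling equilibria

Fix $m\in\{1,\dots,n-1\}$ and put $\kappa=m\pi/n$. The counter-clockwise evenly spaced motion of radius $R$ and *winding number* $m$ is

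$$
r_i=Re^{j(t/R+2\kappa i)},\qquad \vartheta_i=\arg r_i+\pi/2 .
$$

Clockwise motions follow by reflection. If $\gcd(m,n)>1$, some agents that are not neighbors in the cycle coincide, but (1) remains well defined.

Dividing lengths and times by $R$ multiplies the gains by $R$. We therefore take $R=1$, so that rates are measured per radian of orbit. With $\alpha^*=\kappa-\alpha$, the motion solves (1) exactly when

$$
\lambda\mu^b\cos\alpha_0+\ell\mu\sin\alpha^*=\lambda. \tag{2}
$$

The geometry will enter through

$$
c=\cot\kappa,\qquad y=\tfrac12\big(\sqrt{c^2+4}-c\big).
$$

The number $y$ is positive and increases with $m$. It satisfies

$$
c=1/y-y,\qquad cy<1,\qquad y\le 1+|c|, \tag{3}
$$

and $y\sim\pi m/n$ when $m=o(n)$.

## 3. Local Stability Analysis

Write $r_i=(1+\xi_i)e^{j(t+2\kappa i+\phi_i)}$ and $\vartheta_i=\arg r_i+\pi/2+h_i$. To first order, $\dot\xi_i=-h_i$ and $\dot\phi_i=-\xi_i$. We may thus use $(\phi_i,\dot\phi_i,\ddot\phi_i)$ as the state of agent $i$, with $h_i=\ddot\phi_i$.

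Since $e^{2j\kappa}/(e^{2j\kappa}-1)=(1-jc)/2$, the perturbation of $\beta_i$ is $\phi_i+\chi_i$, where

$$
\chi_i=\tfrac12\Big(1+c\frac{d}{dt}\Big)(\phi_{i+1}-\phi_i).
$$

The perturbations of $\kappa_i$ and $\kappa_{ib}$ are $\chi_i-\ddot\phi_i$ and $-\ddot\phi_i$. Setting

$$
g=\mu\cos\alpha^*,\qquad b=\lambda\mu^b\sin\alpha_0+\ell g, \tag{4}
$$

we obtain from (1)

$$
\dddot\phi_i+b\ddot\phi_i+\lambda\dot\phi_i=\ell(\dot\chi_i+g\chi_i). \tag{5}
$$

Let $\omega=e^{2\pi j/n}$ and define

$$
Q(s)=s^2+bs+\lambda,\qquad N(s)=\tfrac{\ell}{2}(s+g)(1+cs).
$$

The $k$-th Fourier mode of (5) has characteristic polynomial

$$
C_k(s)=sQ(s)+(1-\omega^k)N(s). \tag{6}
$$

Up to normalization, these are the cubic factors found by Galloway and Dey (2017). The root $s=0$ of $C_0$ comes from rotation about the beacon. The other $3n-1$ roots are the eigenvalues of the shape dynamics.

Define the *stability margin*

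$$
\Gamma=-\max\{\operatorname{Re}s:\ Q(s)C_1(s)\cdots C_{n-1}(s)=0\}.
$$

When $\Gamma>0$, the equilibrium is locally exponentially stable modulo rotation, and $\Gamma$ is the supremum of its decay rates. Let $\Gamma^*_{n,m}$ be the supremum of $\Gamma$ over all parameters satisfying (2). Let $\Gamma^=_{n,m}\le\Gamma^*_{n,m}$ be the supremum under (A3).

We will work with the rational function $T(s)=sQ(s)/N(s)$. For $1\le k\le n-1$ and $sQ(s)\neq0$, the equation $C_k(s)=0$ is equivalent to

$$
\frac1{T(s)}+\frac12=-\frac j2\cot\frac{k\pi}{n}. \tag{7}
$$

**Remark 3.1.** Without (A3), every triple $(\lambda,b,g)\in(0,1)\times\mathbb R^2$ occurs. Equation (4) prescribes $\mu\cos\alpha^*$ and $\mu^b\sin\alpha_0$. The choices $\mu\sin\alpha^*=\lambda/(2\ell)$ and $\mu^b\cos\alpha_0=1/2$ then satisfy (2) with positive gains.

## 4. An upper bound on the margin

Consider any sequence of systems with $n\to\infty$ and margins $\gamma=\Gamma>0$. The winding number and all parameters may depend on $n$, and we suppress this dependence. We will prove

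$$
\limsup\gamma c\le1,\qquad \limsup n\gamma y\le\pi/2. \tag{8}
$$

We may start from a subsequence realizing either upper limit, so we pass to further subsequences freely. The notation $X\le o(Y)$ means $\limsup X/Y\le0$.

The zeros and poles of $T$ can lie on widely different scales. We separate them by rescaling and passing to limits, in the spirit of Zalcman (1975). The main tool is Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero.

### 4.1 A change of scale

Write $Q(s)=(s+q_1)(s+q_2)$ with $|q_1|\le|q_2|$. Then $\operatorname{Re}q_i\ge\gamma$, $q_1q_2=\lambda$ and $|q_1|<1$. Also $g\ne0$, since otherwise $C_1(0)=0$.

Call $q_1,q_2$ the *numerator corners* of $T$, and $g$ and $p=1/c$ its *denominator corners*. We omit $p$ if $c=0$. The letter $\nu$ denotes a denominator corner.

A *scaling* is a pair $(\rho,M)$ of positive sequences such that either $M=n$, or $M\to\infty$ and $M/n\to0$. Along a subsequence, $\gamma/\rho\to\varepsilon\in[0,\infty]$, and each corner is of one of two kinds:

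- *slow*, if its ratio to $\rho$ has a finite limit, which we denote by a hat;
- *fast*, if the modulus of that ratio tends to infinity.

Conjugate corners are of the same kind. We can write

$$
\frac{M}{2\pi}T(\rho z)=A\,
\frac{z\prod_{\rm slow}(z+q_i/\rho)}{\prod_{\rm slow}(z+\nu/\rho)}\cdot
\frac{\prod_{\rm fast}(1+\rho z/q_i)}{\prod_{\rm fast}(1+\rho z/\nu)} \tag{9}
$$

with a real nonzero coefficient $A$. Define the real polynomials

$$
U(z)=z\prod_{\rm slow}(z+\hat q_i),\qquad V(z)=\prod_{\rm slow}(z+\hat\nu).
$$

The scaling is *tame* if $A$ is bounded. In that case we may assume $A\to\hat A$.

**Lemma 4.1.** *(a) For a tame scaling, neither $V$ nor any of the polynomials $\hat AU-jkV$, $k\in\mathbb Z\setminus\{0\}$, has a zero in $\operatorname{Re}z>-\varepsilon$.*

*(b) The scaling $(\gamma,n)$ is tame.*

*Proof.* Let $k_n$ be an integer nearest to $kn/M$. Then $M(\omega^{k_n}-1)/(2\pi)\to jk$, and in particular $\omega^{k_n}\ne1$ for large $n$. The polynomial $C_{k_n}(\rho z)$ has no zero in $\operatorname{Re}z>-\gamma/\rho$. By (9), suitable constant multiples of it converge to $\hat AU-jkV\not\equiv0$, so Hurwitz's theorem applies. Dividing by $k$ and letting $k\to\infty$ gives the assertion about $V$.

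Suppose $|A|\to\infty$ for the scaling $(\gamma,n)$. The same argument, after division by $A$, shows that $U$ has no zero in $\operatorname{Re}z>-1$. This contradicts $U(0)=0$. ∎

The first inequality in (8) follows. Indeed, if $\gamma c$ had a limit in $(1,\infty]$, then $p$ would be slow for $(\gamma,n)$, and $V$ would vanish at $-\hat p>-1$.

For the second inequality we move to a scale at which the limit of (9) grows linearly.

**Lemma 4.2.** *Let $(\sigma,M)$ be tame, with $\sigma\ge\gamma$. Along a subsequence there is a tame scaling $(\rho,M)$ with $\rho\ge\sigma$ and $\hat A\ne0$, for which the slow numerator and denominator corners are equal in number, and*

$$
\sum_{\rm slow}\hat q_i-\sum_{\rm slow}\hat\nu\ \ge\ \varepsilon. \tag{10}
$$

*Proof.* Among all subsequences and all tame $(\rho,M)$ with $\rho\ge\sigma$, choose one with the most slow corners. Let $d=\deg U-\deg V$. Let $F_0$ be the least modulus of a fast corner, with $F_0=\infty$ if there is none. For $\rho\le\rho'\le F_0$, the coefficient in (9) for $(\rho',M)$ has modulus comparable to $|A|(\rho'/\rho)^d$.

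If $d\le0$, some numerator corner is fast. Then $(F_0,M)$ is tame and has more slow corners, a contradiction. Hence $d\ge1$.

If $A\to0$, take $\rho'=\min\{F_0,\rho|A|^{-1/d}\}$. This scaling is tame, so maximality forces $F_0/\rho'\to\infty$. It thus has the same slow corners and a coefficient of modulus one. Replacing $\rho$ by $\rho'$, we may assume $\hat A\ne0$.

Let $D$ be the left side of (10). At infinity, $U/V=z^d(1+D/z+O(z^{-2}))$. For large $|k|$, the polynomial $\hat AU-jkV$ therefore has a zero $w-D/d+o(1)$ for every $d$-th root $w$ of $jk/\hat A$. Choose the sign of $k$ so that we can take $\arg w=\pi/(2d)$. Lemma 4.1 excludes $d\ge2$, and for $d=1$ it gives $D\ge\varepsilon$. ∎

Call a scaling with these properties *linear*, and let $L=\deg V\in\{0,1,2\}$. Define

$$
a=\frac{M\rho}{2\pi A}.
$$

Then $|a|/\rho\to\infty$, and (9) becomes

$$
T(s)=\frac sa\cdot\frac{\prod_{\rm slow}(s+q_i)}{\prod_{\rm slow}(s+\nu)}\cdot
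\frac{\prod_{\rm fast}(1+s/q_i)}{\prod_{\rm fast}(1+s/\nu)}. \tag{11}
$$

The slow corners will show that a large margin requires $|a|$ to be large. The fast corners will limit how large it can be.

### 4.2 The slow corners

**Lemma 4.3.** *For a linear scaling with $L\ge1$ and $\hat A>0$, we have $\hat A\varepsilon\le1/2$.*

*Proof.* Assume $\varepsilon>0$. We use four facts: $\operatorname{Re}\hat q_i\ge\varepsilon$; $\hat\nu\ge\varepsilon$; inequality (10); and the absence of zeros of $\hat AU-jV$ in $\operatorname{Re}z>-\varepsilon$. The second and fourth come from Lemma 4.1.

If $L=1$, multiply $U$ and $V$ by $z+2\varepsilon$. Then replace any common factors $z+\varepsilon$ by $z+2\varepsilon$. These operations preserve all four facts. In the variable $w=z+\varepsilon$ we now have

$$
U=w^3+u_2w^2+u_1w+u_0,\qquad V=w^2+v_1w+v_0,
$$

where

$$
u_2\ge v_1\ge0,\qquad u_0\le0\le v_0,\qquad (u_0,v_0)\ne(0,0).
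$$

Moreover $v_1=0$ implies $v_0=0$, since the zeros of $V$ are real and nonpositive.

The monic cubic $U-jYV$ has the zero $w=\varepsilon$ when $Y=0$. It has no zero in $\operatorname{Re}w>0$ when $Y=1/\hat A$. Hence it has a zero $w=j\eta$, with $\eta$ real, for some $Y\in(0,1/\hat A]$. Here $\eta\ne0$ because $(u_0,v_0)\ne(0,0)$. Taking real and imaginary parts gives

$$
u_0=u_2\eta^2-Yv_1\eta,\qquad u_1=\eta^2+Y(v_0-\eta^2)/\eta .
$$

Since $U$ vanishes at $w=\varepsilon$, substitution yields

$$
(\varepsilon+u_2)(\varepsilon^2+\eta^2)+\varepsilon Yv_0/\eta=Y\eta(\varepsilon+v_1). \tag{12}
$$

If $v_1>0$, then $Yv_1\eta=u_2\eta^2-u_0\ge0$, so $\eta>0$. If $v_1=0$, then $v_0=0$ and (12) gives $\eta>0$. In both cases (12) and $u_2\ge v_1$ imply $\varepsilon^2+\eta^2\le Y\eta$. Thus $1/\hat A\ge Y\ge2\varepsilon$. ∎

### 4.3 The fast corners

**Lemma 4.4.** *For a linear scaling, let $F$ be the minimum of $|a|$ and the moduli of the fast corners. Then*

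$$
\sum_{\rm fast}\frac1{q_i}-\sum_{\rm fast}\frac1\nu-\frac1{2a}\ \le\ o(1/F). \tag{13}
$$

*Proof.* The product of $F$ and the left side is real and bounded. Let $\Delta$ be a subsequential limit. Since $F/\rho\to\infty$, equation (11) shows that, along a further subsequence,

$$
\frac Fa\Big(\frac1{T(Fz)}+\frac12\Big)\longrightarrow H(z)
$$

locally uniformly on $0<|z|<1$, where $H(z)=1/z-\Delta+O(z)$ near zero.

Suppose $\Delta>0$. For large real $Y$, the equation $H(z)=jY$ has a solution with $1/z=jY+\Delta+O(1/Y)$, and hence with $\operatorname{Re}z>0$. Fix such a $Y$.

We have $F/|a|\le1$ and $nF/|a|\ge2\pi|A|F/\rho\to\infty$. Near any fixed real number, the gaps between consecutive values of $-(F/2a)\cot(k\pi/n)$ are $O(|a|/(nF))$, which tends to zero. We can therefore choose $k_n\in\{1,\dots,n-1\}$ for which these values tend to $Y$. By (7) and Hurwitz's theorem, $C_{k_n}$ has a zero with positive real part for large $n$. This contradicts $\gamma>0$. ∎

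**Lemma 4.5.** *Let $(\rho,M)$ be linear with $L\ge1$. Suppose $0<\sigma\le\min\{\rho,|q_1|\}$ and $\sigma/\rho\to\hat\sigma$. Then $\hat A>0$ and*

$$
\limsup M\sigma y\le\pi\hat A\hat\sigma .
$$

*Proof.* Since $M\sigma y=\pi A(\sigma/\rho)\,2ay$, it suffices to show that eventually $a>0$, and that

$$
\limsup\,(\sigma/\rho)\,2ay\le\hat\sigma. \tag{14}
$$

There are three cases. In the last two, $L=1$, so $q_1$ and $q_2$ are real and positive.

*Case 1: all four corners are slow.* Here $a=\ell c/2$ and $F=|a|$. Inequality (13) forces $a>0$, and $2ay\le cy<1$ by (3).

*Case 2: the slow corners are $q_1$ and $g$.* Here $x:=2a=\ell/q_2>0$, and (13) reads

$$
1/q_2-c-1/x\le o(1/q_2+|c|+1/x).
$$

Since $x\le1/q_2$, this implies $x-1/x-c\le o(x+1/x+|c|)$. By (3),

$$
x-1/x-c=(x+y)\Big(1-\frac1{xy}\Big).
$$

If $xy\ge1+\delta$ along a subsequence, with $\delta>0$ fixed, then $x+1/x+|c|\le2(x+y)$, and we have a contradiction. Hence $\limsup2ay\le1$.

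*Case 3: the slow corners are $q_1$ and $p$.* Here $a=\ell cg/(2q_2)$.

We first settle the signs. Suppose $p<0$. The coefficient in (9) for the scaling $(|p|,M)$ is $O((|p|+q_1)/\rho)$, so that scaling is tame. Its polynomial $V$ vanishes at $z=1$, contrary to Lemma 4.1. Thus $p>0$, and $y<p$ by (3).

Inequality (13) now reads

$$
\frac1{q_2}-\frac1g-\frac1{2a}\le o\Big(\frac1{q_2}+\frac1{|g|}+\frac1{2|a|}\Big).
$$

If $g<0$, then $a<0$ and this is impossible. So $g$ and $a$ are positive. Multiplying by $2aq_2$ and using $q_1q_2=\lambda$ gives

$$
2a\le(1+o(1))(\ell c+q_2),\qquad 2ay\le(1+o(1))\Big(\ell+\lambda\frac p{q_1}\Big).
$$

By (10), $0\le\hat p\le\hat q_1$. If $\hat q_1>0$, then $\limsup2ay\le1$, because $\ell+\lambda=1$. If $\hat q_1=0$, then $\hat p=0$, and $\sigma\le q_1$ gives

$$
(\sigma/\rho)\,2ay\le(1+o(1))(q_1+p)/\rho\to0.
$$

This proves (14) in every case. ∎

### 4.4 The resulting bound

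**Theorem 4.6.** *Under (A1) and (A2), as $n\to\infty$ and uniformly in $1\le m\le n-1$,*

$$
\Gamma^*_{n,m}\le(1+o(1))\min\Big\{y,\frac{\pi}{2ny}\Big\}.
$$

*Proof.* We first prove the second inequality in (8). Apply Lemma 4.2 to $(\gamma,n)$, obtaining a linear scaling $(\rho,n)$. If $L\ge1$, then Lemma 4.5 with $\sigma=\gamma$ and Lemma 4.3 give

$$
\limsup n\gamma y\le\pi\hat A\varepsilon\le\pi/2 .
$$

If $L=0$, then (10) gives $\varepsilon=0$, so $n\gamma=2\pi|A||a|\gamma/\rho=o(|a|)$. We show that $|a|y$ is bounded along a subsequence, so that $n\gamma y\to0$ there. Let $F_0$ be the least modulus of a corner. All corners are fast, so $F_0/\rho\to\infty$. Also $F_0\le|q_1|<1$ and $F_0|c|\le1$, so $F_0y\le2$ by (3). This settles the case in which $|a|/F_0$ is bounded.

Otherwise we may assume $M'=|a|/F_0\to\infty$. We have $M'/n=\rho/(2\pi|A|F_0)\to0$, and (11) shows that $(F_0,M')$ is tame. Apply Lemma 4.2 to it. The resulting linear scaling has at least one slow corner, and so has $L\ge1$. Lemma 4.5 with $\sigma=F_0$ shows that $|a|y=M'F_0y$ is bounded. This completes the proof of (8).

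Now suppose the theorem fails. Then along some sequence $\gamma\ge(1+\delta)\min\{y,\pi/(2ny)\}$, with $\delta>0$ fixed. By the second inequality in (8), the minimum is eventually $y$, so $y\to0$. Then $\gamma c\ge(1+\delta)(1-y^2)$, contradicting the first inequality in (8). ∎

## 5. Parameter selection: Attaining the bound

We now construct parameters with margin close to a target $\sigma>0$. Suppose that, for some $q>\sigma$ with $\lambda=2\sigma q<1$,

$$
\begin{aligned}
Q(s)&=(s+2\sigma)(s+q),\\
N(s)&=\tfrac\ell2(s+\sigma)\big[c(s+q)+q(q-2\sigma)\big].
\end{aligned}\tag{15}
$$

For $q\neq2\sigma$, the residues of $1/T$ at $0$, $-2\sigma$ and $-q$ are $\ell(c+q-2\sigma)/4$, $\ell(c+q)/4$ and $-\ell(q-\sigma)/2$. With $z=1+s/\sigma$, it follows that

$$
\frac1{T(s)}+\frac12=\Lambda\frac{z}{z^2-1}+K(s), \tag{16}
$$

where

$$
\Lambda=\frac{\ell(c+q-2\sigma)}{2\sigma},\qquad
K(s)=\frac12+\frac{\ell\sigma}{2(s+2\sigma)}-\frac{\ell(q-\sigma)}{2(s+q)} .
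$$

The identity extends to $q=2\sigma$ by continuity.

**Lemma 5.1.** *If a sequence of systems satisfies (15) and $\liminf\pi\Lambda/n\ge1$, then $\Gamma\ge(1-o(1))\sigma$.*

*Proof.* Both zeros of $Q$ lie to the left of $-\sigma$. Let $s$ be a zero of some $C_k$, $1\le k\le n-1$, with $\operatorname{Re}s>-\sigma$. For large $n$ we have $N(0)=\Lambda\sigma^2q>0$, so $s\ne0$ and (7) applies.

Since $\operatorname{Re}(s+2\sigma)>\sigma$ and $|s+q|>q-\sigma$, we have $\operatorname{Re}K(s)>0$ and $|K(s)|<3/2$. By (7) and (16),

$$
\frac{z}{z^2-1}=-\frac{K(s)}\Lambda-\frac{j}{2\Lambda}\cot\frac{k\pi}n . \tag{17}
$$

The real part of the left side is $(|z|^2-1)\operatorname{Re}z/|z^2-1|^2$. It is negative and $\operatorname{Re}z>0$, so $|z|<1$.

Suppose that such zeros exist with $\operatorname{Re}z\ge\delta>0$ for infinitely many $n$. As $|\cot(k\pi/n)|\le n/\pi$, equation (17) gives a limit point with $\operatorname{Re}z\ge\delta$ and $z/(z^2-1)=jY$, where $Y$ is real and $0<|Y|\le1/2$. Both solutions of this equation,

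$$
z=\tfrac j2\Big(-Y^{-1}\pm\sqrt{Y^{-2}-4}\Big),
$$

are purely imaginary. This contradiction proves the lemma. ∎

The factor $s+\sigma$ in (15) can be supplied by either factor of $N$. This gives two designs.

**Design I (any winding number).** Let $\sigma=\min\{y,\pi/(2ny)\}$, and note that $\sigma\le\sqrt{\pi/(2n)}$. Let $q$ be the positive root of $q^2+(c-2\sigma)q=1$, and set

$$
\lambda=2\sigma q,\qquad b=q+2\sigma,\qquad g=\sigma .
$$

The number $q$ is obtained from $y$ by replacing $c$ with $c-2\sigma$. Since $d(\log y)/dc=-(c^2+4)^{-1/2}$, we have $\sigma\le y<q\le e^\sigma y$. Thus $\lambda\le\pi e^\sigma/n\to0$, equation (15) holds, and

$$
\Lambda=\ell/\lambda\ge(1-o(1))\,n/\pi .
$$

Remark 3.1 supplies the gains and angles.

**Design II (equal gains).** Suppose $m\le(1+o(1))\sqrt{n/(2\pi)}$. Let $\sigma=\tan\kappa=1/c$, which in this range is asymptotic to $\min\{y,\pi/(2ny)\}$. Take $q=2$ and

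$$
\lambda=4\sigma,\qquad b=2+2\sigma,\qquad g=2+4\sigma(1-\sigma).
$$

For large $n$, equation (15) holds and $\Lambda\sim1/(2\sigma^2)\ge(1-o(1))n/\pi$.

To realize these values under (A3), put $g'=(b-\ell g)/\lambda=g-\tfrac12+\sigma$, so that $0<g'<g$. Choose $\mu>g$ with

$$
\ell\sqrt{\mu^2-g^2}-\lambda\sqrt{\mu^2-g'^2}=\lambda. \tag{18}
$$

The left side is negative at $\mu=g$. At any fixed $\mu>2$ it exceeds $\lambda$ for large $n$. Hence (18) has a solution with $\mu\to2$. Define the angles by

$$
\cos\alpha^*=g/\mu,\quad \sin\alpha^*>0,\qquad \sin\alpha_0=g'/\mu,\quad\cos\alpha_0<0 .
$$

With $\mu^b=\mu$, both (2) and (4) hold.

Together with Section 4, these designs give the main result.

**Theorem 5.2.** *Under (A1) and (A2), the best stability margin of the evenly spaced circling equilibrium with winding number $m$ satisfies*

$$
\Gamma^*_{n,m}=(1+o(1))\min\Big\{y,\frac{\pi}{2ny}\Big\}
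$$

*as $n\to\infty$, uniformly in $1\le m\le n-1$. If $m\le(1+o(1))\sqrt{n/(2\pi)}$, the same formula holds for $\Gamma^=_{n,m}$, and it is asymptotically attained with $\mu=\mu^b\to2$.*

*Proof.* The upper bound is Theorem 4.6. The lower bounds follow from Lemma 5.1 applied to Designs I and II. Design I works along every sequence of winding numbers, which gives uniformity. ∎

**Corollary 5.3.** *Under (A1) and (A2), with or without (A3), the following hold as $n\to\infty$.*

*(a) The best margin for $m=1$ is asymptotic to $\pi/n$.*

*(b) The best margin over all evenly spaced circling equilibria is asymptotic to $\sqrt{\pi/(2n)}$.*

*(c) A sequence of winding numbers can attain the rate in (b) if and only if $m\sim\sqrt{n/(2\pi)}$. Such $m$ can be chosen coprime to $n$.*

*Proof.* Part (a) follows from $y\sim\pi/n$. The minimum in Theorem 5.2 is at most $\sqrt{\pi/(2n)}$, and is asymptotic to it exactly when $y\sim\sqrt{\pi/(2n)}$. This is equivalent to $m\sim\sqrt{n/(2\pi)}$, a range covered by Design II.

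For the last assertion, let $n$ have $w$ distinct prime factors. By inclusion and exclusion, any $h$ consecutive integers include at least $h\varphi(n)/n-2^w$ integers coprime to $n$, where $\varphi$ is Euler's function. Since $n/\varphi(n)\le2^w=n^{o(1)}$, it suffices to take $h=\lceil n^{1/4}\rceil$. ∎

**Remark 5.4.** The upper bound permits arbitrarily large gains, whereas Design II needs only $\mu\to2$. At the optimal winding number, that design gives the beacon the small weight $\lambda\sim\sqrt{8\pi/n}$.

## 6. The role of the assumptions

Assumption (A3) costs nothing asymptotically at the optimal winding number. It does cost something at much larger ones.

**Proposition 6.1.** *Under (A1) and (A2), if $m/\sqrt n\to\infty$, then $\Gamma^=_{n,m}\le o(\Gamma^*_{n,m})$.*

*Proof.* Here $ny^2\to\infty$, so $\Gamma^*_{n,m}\sim\pi/(2ny)$. Suppose that $\mu=\mu^b$ and that $n\gamma y$ is bounded below by a positive constant along a sequence. The proof of Theorem 4.6 then gives a linear scaling $(\rho,n)$ with $L\ge1$ and $\varepsilon>0$. Thus $\rho$ is comparable to $\gamma$.

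In Cases 1 and 3 of Lemma 4.5 we would have $y<p=O(\gamma)$, whereas $\gamma/y=O(1/(ny^2))\to0$. So Case 2 holds. Then $g$ and $q_1$ are $O(\gamma)$ and tend to zero, and $\lambda=\ell q_1/(2a)=O(1/n)$. By (4),

$$
\mu\sin\alpha_0=\frac{q_1+q_2-\ell g}{q_1q_2}\sim\frac1{q_1}\to\infty .
$$

Hence $\mu\to\infty$ and $\cos\alpha^*=g/\mu\to0$. But (2) gives $\ell\sin\alpha^*=\lambda(1/\mu-\cos\alpha_0)\to0$, a contradiction. ∎

Assumption (A2) cannot be dropped from Corollary 5.3(b). The next construction uses the classical device of closing loops one at a time with successively higher gains.

**Proposition 6.2.** *Assume (A1), let $1\le m<n/2$, and let $0<\gamma<\min\{1,\tan\kappa\}$. There are a common $\lambda$ and agent-dependent gains and angles for which the evenly spaced motion with winding number $m$ is a relative equilibrium whose shape eigenvalues all satisfy $\operatorname{Re}s<-\gamma$. In particular, for every $n\ge3$, any margin below $1$ is attainable by taking $n/4\le m<n/2$.*

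*Proof.* Equations (2), (4) and (5) and Remark 3.1 apply to each agent separately. We may therefore choose $(b_i,g_i)$ freely, obtaining polynomials $Q_i$ and $N_i$. The characteristic polynomial of the linearization is $P_n$, where

$$
P_k=\prod_{i\le k}(sQ_i+N_i)-\prod_{i\le k}N_i .
$$

We arrange inductively that $P_k$ has a simple zero at the origin and all its other zeros in $\operatorname{Re}s<-\gamma$. For $k=1$, take $\lambda\in(\gamma^2,1)$, $b_1=2\sqrt\lambda$ and $g_1=1$. Then $P_1=s(s+\sqrt\lambda)^2$.

For the inductive step, use

$$
P_{k+1}=N_{k+1}P_k+sQ_{k+1}\prod_{i\le k}(sQ_i+N_i).
$$

Fix $b_{k+1}$ and let $g_{k+1}\to+\infty$. Then $3k+1$ zeros of $P_{k+1}$ converge to those of $(1+cs)P_k$, and the other two tend to infinity. The zero converging to the origin equals $0$, since $P_{k+1}(0)=0$. The other bounded zeros eventually lie in $\operatorname{Re}s<-\gamma$, since $1/c>\gamma$.

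The sum of all the zeros is $-\sum_{i\le k+1}(b_i+\ell c/2)$. The sum of the two large zeros therefore converges to $-b_{k+1}$ plus a constant independent of $b_{k+1}$. Comparing coefficients of $s^{3k+1}$ shows that their product is $\ell cg_{k+1}/2+O(1)$, which tends to $+\infty$. They are thus eventually complex conjugates. Choosing first $b_{k+1}$ and then $g_{k+1}$ large enough places them in $\operatorname{Re}s<-\gamma$. ∎

## 7. Conclusion

We have determined the asymptotically best local decay rate of every evenly spaced circling equilibrium of identical unit-speed agents in beacon-referenced cyclic pursuit. No choice of parameters exceeds $(1+o(1))\sqrt{\pi/(2n)}$ per radian. This rate is attained within the assumptions of Galloway and Dey (2017), with bounded gain, by a star polygon of winding number about $\sqrt{n/(2\pi)}$.

The results are local, and they do not estimate basins of attraction or transient growth. Proposition 6.2 gives no bound on the gains it needs. It remains open whether agent-dependent bearing angles alone, with common gains, can improve on the order $n^{-1/2}$.
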